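# A sharp law for the minimal energy needed to orient a bipolar molecule in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bipolar molecule rotating in a plane is driven by two electric fields of unrestricted amplitude, and the cost is the energy of the fields. We solve this optimal control problem to leading order in the limit of sharp orientation. Fix a time $T>0$, a pure or mixed initial state and a probability $\beta\in(0,1)$. The least energy that places the molecule within an angle $\delta$ of a given direction with probability $\beta$ is $(c^2+o(1))/(T\delta^2)$ as $\delta\to0$, where $c$ solves an explicit equation in the prolate spheroidal eigenvalues. We also prove that reaching the $N$th rotational state with a fixed accuracy costs $(1+o(1))N^2/(2T)$. Finally, once $T$ exceeds a time that depends only on the accuracy, every state of angular momentum at most $N$ can be approximately reached with energy $O(N^2)$, and this order is optimal.

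## 1. Introduction

The rotation of a rigid bipolar molecule in a plane, under two orthogonal electric fields, is described by

$$
i\partial_t\psi=-\partial_\theta^2\psi+u_1(t)\cos\theta\,\psi+u_2(t)\sin\theta\,\psi .\tag{1}
$$

Boscain, Caponigro, Chambrion and Sigalotti [7] proved that (1) is approximately controllable. Barbero-Liñán and Muñoz-Lecanda [4] then proposed to minimize the energy

$$
J(u)=\frac12\int_0^T(u_1^2+u_2^2)\,dt
$$

spent in bringing the molecule to a prescribed position. This problem motivates their $k$-symplectic formalism, which does not give the value of the minimum.

In this paper that value is computed to leading order. Prescribing the position means that the molecule must be found within an angle $\delta$ of a given direction with probability at least $\beta$. For fixed $T>0$ and $\beta\in(0,1)$, and a fixed initial density matrix with eigenvalues $w_0\ge w_1\ge\dots$, Theorem 14 states that

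$$
\inf J=\frac{c^2+o(1)}{T\delta^2}\quad(\delta\to0),\qquad\text{where}\quad \sum_{q\ge0}w_q\lambda_q(c)=\beta .
$$

Here $\lambda_q(c)$ are the prolate spheroidal eigenvalues [14]. Moreover, every asymptotically optimal field consists of two counter-rotating components, both of asymptotically constant modulus $c/(T\delta)$ in the mean square sense.

Theorem 13 treats the transfer to a prescribed state with a fixed accuracy $\varepsilon$. The $N$th rotational state costs $(1+o(1))N^2/(2T)$ for every $T>0$. For $T>T_0(\varepsilon)$, the most expensive state of angular momentum at most $N$ costs between $(1-o(1))N^2/T$ and $(1+o(1))N^2/(T-T_0)$.

Let us recall what was known. If the time is free, the quadratic cost of a transfer between eigenstates is generically zero [8]. Accordingly, the estimates in [7, 8] concern the $L^1$ norm of the control. In fixed time, Duca and Nersesyan [10] showed how to control the phase of the wave function, and Beauchard and Pozzoli [5] proved that (1) is approximately controllable in arbitrarily small time. Nersesyan [13] has extended this to Sobolev norms and nonlinear equations, and has obtained exact controllability with additional potentials. These theorems do not estimate the energy. Chambrion [9] bounds transfer times for finite-dimensional truncations.

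In the physics literature, Averbukh and Arvieu [3] proposed trains of kicks to narrow the angular distribution. Kinematic bounds for a prescribed set of rotational levels appear in [1, 15], and prolate functions play a similar kinematic role in phase estimation [11]. To our knowledge, not even the order of growth of the minimal orientation energy was known.

The main difficulty is the upper bound. An accelerated rotating field, the optical centrifuge of [12], carries one wave packet to momentum $N$ with energy of order $N^2$. Orientation requires about $N\sim1/\delta$ levels to be filled with the right amplitudes and phases. We show that two centrifuges can drop packets along their way, and that the gaps between the packets can then be filled with energy $o(N^2)$. The packets are split repeatedly and in parallel, and the last gaps are closed by a single kick chosen with Kronecker's theorem.

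Several tools are borrowed. Conjugation by kicks comes from [10], and the generation of transport flows from [5]. Speeding up the drift by squeezing is inspired by [2, 6]. The harmonic approximation, the rotating wave approximation and fractional revivals are classical. The last of these are also used for control in [13].

The paper is organized as follows. Section 2 states the problems. Section 3 contains the estimate behind the lower bounds. Section 4 proves small-time controllability with polynomial cost. Sections 5 and 6 construct the efficient controls and treat the transfer problem. Section 7 solves the orientation problem.

Throughout, $C$ denotes positive constants, also used as exponents, that may change from line to line.

## 2. Optimal control problems for the planar molecule

The circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ carries the measure $d\theta/2\pi$. Put $P=-i\partial_\theta$ and $e_n=e^{in\theta}$. The *momenta* of a function are the indices of its nonzero Fourier coefficients, and $\mathcal H_\Lambda=\operatorname{span}\{e_n:|n|\le\Lambda\}$. With $u=u_1+iu_2$ and $V_z(\theta)=\operatorname{Re}(ze^{-i\theta})$, equation (1) reads

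$$
i\partial_t\psi=(P^2+V_{u(t)})\psi .
$$

We write $U(u)$ for the unitary propagator over the interval on which $u$ is given.

**Statement 1 (Orientation problem).** Given $T>0$, a density matrix $\varrho$, a direction $\theta_*$, $\beta\in(0,1)$ and $\delta>0$, find the infimum $\mathcal E_\delta$ of $J(u)$ over all $u\in L^2(0,T;\mathbb C)$ such that

$$
\operatorname{Tr}\big(U(u)\varrho\, U(u)^*\,\mathbf 1_{[\theta_*-\delta,\theta_*+\delta]}\big)\ge\beta .
$$

**Statement 2 (Transfer problem).** Given $T,\varepsilon>0$ and unit vectors $\psi_0,\Psi$, find the infimum $\mathcal E(\Psi)$ of $J(u)$ over all $u\in L^2(0,T;\mathbb C)$ such that $\|U(u)\psi_0-\Psi\|\le\varepsilon$.

In intermediate steps we allow controls on $[t_0,t_1)$ that are measures $\nu$, made of an integrable function and finitely many atoms. An atom of mass $z$ is the *kick* $\psi\mapsto e^{-iV_z}\psi$. The total variation is denoted by $|\nu|$. By unitarity, the errors of successive operations add up, and an approximate solution differs from the true one by at most the time integral of the norm of its residual.

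We shall use moving frames. If $\dot\vartheta=2p(t)$ and $x=\theta-\vartheta(t)$, the substitution $\psi=e^{ipx+i\int^tp^2}\phi(t,x)$ turns the equation, regarded on the real line, into

$$
i\partial_t\phi=\big(P^2+\dot p\,x+V_{ue^{-i\vartheta}}(x)\big)\phi .\tag{2}
$$

For $p=n\in\mathbb Z$ and $\vartheta=2nt$ this makes sense on $\mathbb T$. We call it the *frame of $n$*. In that frame the control is $ue^{-2int}$.

**Lemma 3.** *Consider solutions of norm one, and put $\|\psi\|_{H^1}=\|\psi\|+\|P\psi\|$.*

*(i) For a control $\nu$ and $B,s\ge1$,*

$$
\|P\psi(t)\|\le\|P\psi(t_0)\|+|\nu|,\qquad \|(B+|P|)^s\psi(t)\|\le e^{C_s|\nu|/B}\|(B+|P|)^s\psi(t_0)\| .
$$

*(ii) Let $\psi,\tilde\psi$ have the same initial value and controls $u\in L^1$ and $u+\nu$. With $\zeta(t)=\nu([t_0,t))$,*

$$
\|\tilde\psi(t)-\psi(t)\|\le|\zeta(t)|+\int_{t_0}^t\big(2|\zeta|\,\|\psi\|_{H^1}+|\zeta|^2\big),
$$

$$
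\|\tilde\psi(t)\|_{H^1}\le|\zeta(t)|+Ce^{2\|\zeta\|_{L^1}}\big(\|\psi(t_0)\|_{H^1}+\|u\|_{L^1}+\|\zeta\|_{L^2}^2\big).
$$

*(iii) Let $S\ge1$ and $0<\varepsilon\le A$. If finitely many functions $f_j$, $j\in\mathbb Z$, satisfy $\|f_j\|\le\varepsilon c_j$ and $\|(P/S-j)f_j\|\le Ac_j$, then*

$$
\Big\|\sum f_j\Big\|\le C\varepsilon^{1/3}A^{2/3}\Big(\sum c_j^2\Big)^{1/2}.
$$

*Proof.* (i) We have $\|[P,V_z]\|=|z|$, and conjugation by $(B+|P|)^s$ changes $V_z$ by an operator of norm at most $C_s|z|/B$.

(ii) The function $\phi=e^{iV_\zeta}\tilde\psi$ evolves under $(P-V_\zeta')^2+V_u$. Regarding $\psi$ as an approximate solution of this equation gives the first bound. Commuting with $P$ gives $\frac d{dt}\|\phi\|_{H^1}\le2|\zeta|\|\phi\|_{H^1}+2|\zeta|^2+|u|$, and hence the second.

(iii) The sum $\sum_j(1+|n/S-j|)^{-4/3}$ is bounded in $n$. The Cauchy–Schwarz inequality for each Fourier coefficient therefore gives $\|\sum f_j\|^2\le C\sum\|(1+|P/S-j|)^{2/3}f_j\|^2$. Now apply Hölder's inequality. ∎

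## 3. Propagation of the angular momentum

Extend $u$ by zero and write $u=u_++u_-$, where $u_\pm$ contains the frequencies $e^{i\omega t}$ with $\pm\omega>0$. Put $X_\pm=\int_0^T|u_\pm|$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$
X_+^2+X_-^2\le2TJ(u).\tag{3}
$$

Each component can push the momentum outwards in only one direction.

**Proposition 4.** *Fix $T,E,\eta>0$ and a unit vector $\psi_0$. The norm of the part of $U(u)\psi_0$ with momenta outside $[-X_--2\eta N,\;X_++2\eta N]$ tends to zero as $N\to\infty$, uniformly over the controls with $J(u)\le EN^2$.*

*Proof.* The symmetry $\theta\mapsto-\theta$, $u\mapsto\bar u$ reduces the claim to the upper end. The Fourier coefficients obey $i\dot c_n=n^2c_n+\frac12(\bar uc_{n-1}+uc_{n+1})$. Put

$$
z_n=\bar c_nc_{n+1},\qquad y_n=\tfrac i2\big(\bar u|c_n|^2-u\bar c_{n-1}c_{n+1}\big).
$$

Then $\sum|z_n|\le1$, $\sum|y_n|\le|u|$, and

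$$
\frac d{dt}|c_n|^2=\operatorname{Im}(uz_n-uz_{n-1}),\qquad \dot z_n=-i(2n+1)z_n+y_{n+1}-y_n .
$$

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define

$$
g_n(t)=\chi\Big(\frac{n-\int_0^t|u_+|}{\eta N}\Big),\qquad \gamma_n=g_{n+1}-g_n\ge0,\qquad Z=\sum\gamma_nz_n .
$$

We have $|Z|\le\sum\frac12(\gamma_n+\gamma_{n-1})|c_n|^2$ and $\dot g_n=-|u_+|\big(\frac12(\gamma_n+\gamma_{n-1})+O(N^{-2})\big)$. Hence

$$
\frac d{dt}\sum g_n|c_n|^2=\sum\dot g_n|c_n|^2-\operatorname{Im}(uZ)\le CN^{-2}|u_+|-\operatorname{Im}(u_-Z).\tag{4}
$$

Note that $\gamma_n=0$ for $n\le\eta N-1$. For $\omega\le0$ put $m_n=\gamma_n/(2n+1-\omega)$, understood as zero for those $n$. Then

$$
\frac d{dt}\Big(e^{i\omega t}\sum m_nz_n\Big)=e^{i\omega t}\Big(-iZ+\sum\dot m_nz_n+\sum(m_{n-1}-m_n)y_n\Big).
$$

With $m=C/(N(N+|\omega|))$ we have $|m_n|\le m$, $|m_n-m_{n-1}|\le m/N$ and $|\dot m_n|\le m|u_+|/N$. Since $\int_0^T(|u|+|u_+|)\le CN$, integration gives

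$$
\Big|\int_0^Te^{i\omega t}Z\,dt\Big|\le\frac C{N(N+|\omega|)}\qquad(\omega\le0).
$$

By Plancherel's theorem, $|\int_0^Tu_-Z|\le C\|u\|_{L^2}N^{-3/2}\le CN^{-1/2}$. Thus (4) shows that $\sum g_n|c_n|^2$ increases by at most $CN^{-1/2}$ between $0$ and $T$. Its initial value tends to zero, and its final value dominates the mass above $X_++2\eta N$. ∎

## 4. Small-time controllability with polynomial cost

We need a quantitative form of the controllability theorem of [5]. Its exponent is large, so it will only be used on narrow windows of momenta.

**Proposition 5.** *There is an absolute constant $C$ with the following property. For $\Lambda\ge2$, $\tau\ge1/\Lambda$ and every unitary operator $Q$ of $\mathcal H_\Lambda$, there is a smooth control $u$ on $[0,\tau]$, supported in $(0,1/\Lambda)$, such that*

$$
\|u\|_{C^2}\le\Lambda^C,\qquad \|U(u)\psi-Q\psi\|\le\|\psi\|/\Lambda\quad(\psi\in\mathcal H_\Lambda).
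$$

*Proof.* A *word* is a finite product of kicks and free evolutions $e^{-itP^2}$ with $t\ge0$. Its duration is the sum of these times. Its size is the number of factors plus the sum of the moduli of the kicks. For $\varepsilon\le1/2$, an *$\varepsilon$-word* for a unitary $Y$ is a word $R$ of duration at most $\varepsilon$ and size at most $\varepsilon^{-C}$, such that $\|(R-e^{i\gamma}Y)\psi\|\le\varepsilon\|\psi\|_{H^4}$ for some real $\gamma$ and all $\psi$.

We use two elementary facts. For self-adjoint differential operators or bounded operators $X_j$, Taylor's formula and unitarity give

$$
\Big\|\Big(\prod_je^{-itX_j}-1+it\sum_jX_j\Big)\psi\Big\|\le t^2\sum_{j,l}\|X_lX_j\psi\| .\tag{5}
$$

For unitaries $R_j,Y_j$,

$$
\|(R_n\cdots R_1-Y_n\cdots Y_1)\psi\|\le\sum_j\|(R_j-Y_j)Y_{j-1}\cdots Y_1\psi\| .\tag{6}
$$

In (6), Sobolev bounds are needed only for the ideal products $Y_{j-1}\cdots Y_1$.

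*Step 1: transport flows.* Put $\mathsf c=\cos(\theta-\varphi)$, $\mathsf s=\sin(\theta-\varphi)$ and $K_\varphi=\frac12(\mathsf cP+P\mathsf c)$. Then $K_{\varphi+\pi}=-K_\varphi$. The transport group $e^{-i\alpha K_\varphi}$ has norm at most $Ce^{C|\alpha|}$ on $H^4$. For $A\ge1$,

$$
\tfrac12(P+A\mathsf c)^2+\tfrac14(P+A\mathsf s)^2+\tfrac14(P-A\mathsf s)^2=P^2+AK_\varphi+\tfrac12A^2 .
$$

Since $e^{-it(P+f')^2}=e^{-if}e^{-itP^2}e^{if}$, the product in (5) for these three terms is a word of duration $t$. It differs from $e^{-itA^2/2}e^{-itAK_\varphi}$ by at most $C(t+t^2A^4)$ as a map from $H^4$ to $L^2$.

Repeat this word $n$ times with $t=\alpha/(nA)$. The duration is $\alpha/A$, and by (6) the error is at most $Ce^{C\alpha}(\alpha/A+\alpha^2A^2/n)$. Choosing first $A$ and then $n$ as large powers of $1/\varepsilon$ gives an $\varepsilon$-word for $e^{\pm i\alpha K_\varphi}$ whenever $0\le\alpha\le\log(1/\varepsilon)$.

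*Step 2: fast free evolution.* Direct computation gives

$$
i[K_\varphi,P]=K_{\varphi+\pi/2},\qquad i[K_\varphi,K_{\varphi+\pi/2}]=P,\qquad K_0^2+K_{\pi/2}^2=P^2+\tfrac14 .
$$

Therefore the four operators

$$
X_j=\tfrac14e^{i\alpha K_{j\pi/2}}P^2e^{-i\alpha K_{j\pi/2}}=\tfrac14\big(\cosh\alpha\,P+\sinh\alpha\,K_{(j+1)\pi/2}\big)^2,\qquad 0\le j\le3,
$$

add up to $\Gamma P^2+\frac18\sinh^2\alpha$, where $\Gamma=1+\frac32\sinh^2\alpha$.

Let $0\le s\le2\pi$. Choose $\alpha$ so that $\Gamma=4\pi/\varepsilon$, and put $t=s/(n\Gamma)$ with $n=\lceil C/\varepsilon\rceil$. By (5), $\prod e^{-itX_j}$ equals $e^{-isP^2/n}$ up to a phase and an error $Cn^{-2}$. This product contains eight transport flows, and its partial products have norm at most $\varepsilon^{-C}$ on $H^4$.

Replace the flows by $\varepsilon'$-words, with $\varepsilon'$ a high power of $\varepsilon$. This adds at most $n^{-2}$ to the error and $\varepsilon/(2n)$ to the duration $t$. By (6), $n$ repetitions form an $\varepsilon$-word for $e^{-isP^2}$.

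*Step 3: rotations of two levels.* Put $D=\lfloor\Lambda\rfloor+1$, $m=2D+2$ and $t_l=\pi l/m$. For $-D\le n<D$ consider

$$
X=\frac1m\sum_{l=0}^{m-1}e^{it_lP^2}\,V_{ze^{i(2n+1)t_l}}\,e^{-it_lP^2}.
$$

This operator couples $e_{n'}$ to $e_{n'+1}$ with coefficient $\bar z/2$ if $n'\equiv n\pmod m$, and does not couple them otherwise. So it preserves $\mathcal H_D$, where it generates a rotation of the pair $e_n,e_{n+1}$.

Extend $Q$ to an element of $SU(\mathcal H_D)$. By Givens elimination and Euler angles, this element is a product of $O(D^2)$ such rotations $e^{-iX}$, with $|z|\le4\pi$ and with a sequence of indices $n$ independent of $Q$. By (5) and (6), it is approximated within $1/(3\Lambda)$ by a product of at most $\Lambda^C$ kicks and copies of $F=e^{-i\pi P^2/m}$. Here we use $F^{-1}=F^{2m-1}$. Only the values of the kicks depend on $Q$. By Lemma 3(i), the partial products have norm at most $\Lambda^C$ on $H^4$.

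Replace every $F$ by the same $\varepsilon$-word, with $\varepsilon$ a high power of $1/\Lambda$. Then replace every kick $z$ by $z$ times a fixed smooth nonnegative pulse of integral one and length $\ell$. By Lemma 3(i), the second replacement causes an error of at most $\ell\Lambda^C$, so $\ell$ can also be a power of $1/\Lambda$.

We obtain a control that realizes $e^{i\gamma}Q$ within $1/\Lambda$ in a time $\tau'\le1/\Lambda$, where $\gamma$ and $\tau'$ do not depend on $Q$. Apply the construction to $e^{-i\gamma}e^{i(\tau-\tau')P^2}Q$ and extend the control by zero. ∎

## 5. Transport of wave packets by rotating fields

Fix an integer $r\ge1$, the number of states to be steered together, and put $\mathcal K=\operatorname{span}(e_0,\dots,e_{r-1})$. From now on constants may depend on $r$, and $\Lambda$ is larger than such a constant.

We treat continuous and sampled controls at the same time. Let $\mu_0=dt$, and for $h>0$ let $\mu_h$ have an atom of mass $h$ at each point of $h\mathbb Z$. Write $U_h(u)=U(u\mu_h)$. Put $|p|_0=|p|$ and $|p|_h=\operatorname{dist}(p,\frac\pi h\mathbb Z)$. Numbers $p_1,\dots,p_m$ are *$d$-separated* if $hd\le\pi$ and $|p_j-p_l|_h\ge d$ for $j\ne l$.

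**Lemma 6.** *Let $n_1,\dots,n_m$ be $d$-separated integers, with $m\le\Lambda$ and $d\ge\Lambda^C$, and let $Q_j$ be unitaries of $\mathcal H_\Lambda$. On every interval of length at least $1/\Lambda$ there is a control $u$, supported in a subinterval of length $1/\Lambda$, such that $|u|\le\Lambda^C$ and*

$$
\|U_h(u)(e_{n_j}\psi)-e_{n_j}Q_j\psi\|\le2\|\psi\|/\Lambda\qquad(\psi\in\mathcal H_\Lambda).
$$

*Proof.* In the frame of $n_j$ the required map is again a unitary of $\mathcal H_\Lambda$. Let $u_j$ realize it by Proposition 5, and put $u=\sum u_le^{2in_lt}$. In that frame the control is $u_j+\nu$, with

$$
\nu=u_j(\mu_h-dt)+\sum_{l\ne j}u_le^{2i(n_l-n_j)t}\mu_h .
$$

The measures $\mu_h-dt$ and $e^{2ipt}\mu_h$, for $|p|_h\ge d$, give mass $O(1/d)$ to every interval. Integration by parts bounds the primitive of $\nu$ by a fixed power of $\Lambda$ divided by $d$. Parts (i) and (ii) of Lemma 3 conclude the proof. ∎

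**Lemma 7.** *Let $m\le\Lambda$, $d\ge\Lambda^C$ and $\tau\in[1/\Lambda,\Lambda]$. Let $n_j,n_j'$, $1\le j\le m$, be integers with $|n_j'-n_j|\le\Lambda d$. Assume that the numbers $(1-s)n_j+sn_j'$ are $d$-separated for every $s\in[0,1]$. On every interval of length $\tau+1/\Lambda$ there is a piecewise smooth $u$ such that*

$$
\|U_h(u)e_{n_j+q}-e_{n_j'+q}\|\le\Lambda^{-2}\qquad(0\le q<r),
$$

$$
|u|\le\Lambda^4d,\qquad\int|u|\,d\mu_h\le2\sum|n_j'-n_j|+d,\qquad\int|u|^2dt\le\frac1\tau\sum(n_j'-n_j)^2+d^2 .
$$

*Proof. Step 1: the control.* Let $\chi_q$ be the normalized Hermite functions, the eigenfunctions of $H_0=-\partial_y^2+y^2$. Put $\chi_{q,\sigma}(x)=(2\pi/\sigma)^{1/2}\chi_q(x/\sigma)$, and let $g_{q,\sigma}$ be its $2\pi$-periodization. Set

$$
\sigma_*=\Lambda d^{-1/4},\qquad \sigma_0=2^{k_0}\sigma_*\in[\Lambda^{-C_1},2\Lambda^{-C_1}),\quad k_0\in\mathbb N.
$$

The exponent $C_1$ is fixed in Step 4, and the lower bound for $d$ is chosen afterwards.

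The functions $g_{q,\sigma_0}$, $q<r$, lie within $C\sigma_0$ of an orthonormal family in $\mathcal H_{\sigma_0^{-2}}$. So Lemma 6, with parameter $\sigma_0^{-2}$, takes every $e_{n_j+q}$ to $e_{n_j}g_{q,\sigma_0}$ in time $\sigma_0^2$, with error $C\sigma_0$.

Next come $2k_0+1$ stages. In each of them $\sigma$ and $a_j$ are constant and

$$
u=\sum_jb_je^{i\vartheta_j},\qquad b_j=-(2\sigma^{-4}+ia_j),\qquad\dot\vartheta_j=2p_j,\qquad\dot p_j=a_j .
$$

The functions $\vartheta_j,p_j$ are continuous and start from $0,n_j$. The stages are:

- $k_0$ squeezing stages, with $a_j=0$, $\sigma=2^{-k-1/2}\sigma_0$ for $k=0,\dots,k_0-1$, and duration $\pi\sigma^2/4$;
- one transport stage, with $a_j=(n_j'-n_j)/\tau$, $\sigma=\sigma_*$ and duration $\tau$;
- the squeezing stages again, in reverse order.

In all stages $d\sigma^4\ge1$, $|a_j|\le\Lambda^6\sigma^{-4}$ and $|b_j|\le2\Lambda^2d$.

Fix a stage and indices $j,q$. In the frame (2) attached to $\vartheta_j$, after removing a scalar phase, the Hamiltonian is $H+V_\nu$, where

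$$
H=P^2+2\sigma^{-4}(1-\cos x)+a_j(x-\sin x),\qquad \nu=b_j(\mu_h-dt)+\sum_{l\ne j}b_le^{i(\vartheta_l-\vartheta_j)}\mu_h .
$$

We work on the line. Write $f=\mathcal O(A)$ if $f=A\sigma^{-1/2}F(x/\sigma)$ and each Schwartz seminorm of $F$ is bounded, uniformly in time, by a power of $\Lambda$ whose exponent is independent of $C_1$. The operators $x$, $P$ and $H$ multiply this size by $\sigma$, $\sigma^{-1}$ and $\sigma^{-2}$, respectively. After multiplication by any function of modulus one, the periodization of such an $f$ has norm at most $\Lambda^CA$.

*Step 2: a single trap.* With $y=x/\sigma$,

$$
H=\sigma^{-2}(H_0+\sigma H_1+\sigma^2H_2)+H_3,\qquad H_1=a_j\sigma^4y^3/6,\qquad H_2=-y^4/12,
$$

where $H_3$ multiplies sizes by $\sigma$. We construct $\phi_0=\mathcal O(1)$ with a suitable residual $R_0=(i\partial_t-H)\phi_0$.

In a squeezing stage let $\phi_0=e^{-it\sigma^{-2}H_0}\chi_{q,2^{\pm1/2}\sigma}$, with time counted from the start of the stage. Then $R_0=\mathcal O(1)$. The operator $e^{-i\pi H_0/4}$ is the Fourier transform in $y$, up to a phase. Thus the stage ends with a unimodular multiple of $\chi_{q,2^{\mp1/2}\sigma}$.

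In the transport stage solve

$$
(H_0-2q-1)f_1=-H_1\chi_q,\qquad (H_0-2q-1)f_2=E\chi_q-H_1f_1-H_2\chi_q .
$$

The first right-hand side is orthogonal to $\chi_q$ by parity, and the second is so for one real value of $E$. The solutions are finite combinations of Hermite functions with coefficients at most $\Lambda^C$. Take

$$
\phi_0=e^{-it((2q+1)\sigma^{-2}+E)}(2\pi/\sigma)^{1/2}(\chi_q+\sigma f_1+\sigma^2f_2)(y).
$$

Then $R_0=\mathcal O(\sigma)$, and $\phi_0$ equals a unimodular multiple of $\chi_{q,\sigma}$ up to $\mathcal O(\sigma)$.

*Step 3: the other traps and the sampling.* By Poisson's formula, $\nu$ is the sum of the terms $b_le^{i\varphi}$, where $\varphi=\vartheta_l-\vartheta_j+2\pi kt/h$, $k\in\mathbb Z$ and $(l,k)\ne(j,0)$. For $h=0$ only the phases $\vartheta_l-\vartheta_j$ with $l\neq j$ occur. For fixed $l$, the numbers $\dot\varphi$ are at distance at least $2d$ from zero and from each other. Also $\ddot\varphi$ is constant, with $|\ddot\varphi|\le4\Lambda^2d$. Define

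$$
Z=-\sum b_l\frac{e^{i\varphi}}{\dot\varphi^2},\qquad \zeta=\dot Z=\sum b_le^{i\varphi}\Big(\frac{-i}{\dot\varphi}+\frac{2\ddot\varphi}{\dot\varphi^3}\Big),\qquad v=\sum b_le^{i\varphi}\Big(\frac{6\ddot\varphi^2}{\dot\varphi^4}-\frac{3i\ddot\varphi}{\dot\varphi^2}\Big).
$$

These formulas make sense in a neighbourhood of the stage, and we take $\zeta$ left continuous. They give

$$
\nu=\dot\zeta+v,\qquad |Z|\le\Lambda^C/d,\qquad|\zeta|+|v|\le\Lambda^C .
$$

The only series that is not absolutely convergent is $\sum_ke^{i\varphi}/\dot\varphi$. It is $O(1/d)$ because $|\sum_ke^{iks}/(k+\alpha)|=\pi/|\sin\pi\alpha|$ and $|\sum_{k\ne0}e^{iks}/k|\le\pi$ for $s\notin2\pi\mathbb Z$.

Put $B=PV_Z'+V_Z'P$ and $Y=(V_\zeta')^2+V_v$. Multiplication of the solution by $e^{iV_\zeta}$ changes the Hamiltonian into $H-\dot B+Y$. A scalar phase replaces $Y$ by $Y_1=Y-Y|_{x=0}$. For $\phi_1=(1+iB)\phi_0$ we have the identity

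$$
(i\partial_t-H+\dot B-Y_1)\phi_1=(1+iB)R_0+i[B,H]\phi_0+i\dot BB\phi_0-Y_1\phi_1 .
$$

The operators $B$, $\dot B$ and $Y_1$ multiply sizes by $(d\sigma)^{-1}$, $\sigma^{-1}$ and $\sigma$. Since $d\sigma^4\ge1$, the right-hand side is $R_0+\mathcal O(\sigma)$. Moreover, $e^{-iV_\zeta}\phi_1$ is a unimodular multiple of $\phi_0$ up to $\mathcal O(\sigma)$.

Return to the fixed frame and periodize. Each stage then acts on the packet as in Step 2, up to a phase and an error $\Lambda^C\sigma$.

*Step 4: conclusion.* The errors form geometric series, with total at most $\Lambda^{C_0}\sigma_0$, where $C_0$ is independent of $C_1$. Take $C_1=C_0+3$. The resulting packet is a unimodular multiple of $e_{n_j'}g_{q,\sigma_0}(\cdot-\vartheta_j)$. In the remaining time, Lemma 6 takes all these packets to the vectors $e_{n_j'+q}$, phases included.

It remains to estimate $u$. In the transport stage, the diagonal terms of $\int|u|^2$ add up to at most $\tau^{-1}\sum(n_j'-n_j)^2+4\Lambda^{-6}d^2$. The cross terms are at most $\Lambda^Cd$, by integration by parts. The squeezing stages contribute $O(d^{3/2})$, and the two uses of Lemma 6 contribute a fixed power of $\Lambda$.

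Every stage is longer than $h$, so its $\mu_h$-measure is at most twice its length. The corresponding contributions to $\int|u|\,d\mu_h$ are therefore at most $2\sum|n_j'-n_j|+4\Lambda^{-2}d$, $O(d^{1/2})$ and a fixed power of $\Lambda$. The stated bounds follow when $d$ exceeds a large enough power of $\Lambda$. ∎

We now send two packets in opposite directions and let them deposit amplitude as they go.

**Proposition 8.** *Let $M\le\Lambda$ be a positive integer, let $a,b$ be positive multiples of $M$, and put $R=a+b$. Assume*

$$
\Lambda^C\le R\le e^\Lambda,\qquad\min(a,b)\ge R/\Lambda,\qquad hR\le3\pi/4,\qquad 1/\Lambda\le\tau\le\Lambda .
$$

*Put $n_j=jb/M$ and $n_{-j}=-ja/M$ for $0\le j\le M$. For every linear isometry $Q:\mathcal K\to\bigoplus_{|j|\le M}e_{n_j}\mathcal K$ there is a control $u$ on $[0,\tau)$ such that*

$$
\big\|U_h(u)|_{\mathcal K}-Q\big\|\le\frac1\Lambda,\qquad|u|\le\Lambda^CR,\qquad\int|u|\,d\mu_h\le3R,\qquad J(u)\le\Big(1+\frac1\Lambda\Big)\frac{a^2+b^2}{2\tau}.
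$$

*Proof.* Write $Q\xi=\sum e_{n_j}B_j\xi$, with operators $B_j$ on $\mathcal K$. Put $A_{\pm M}=B_{\pm M}$ and $A_{\pm k}=(\sum_{j\ge k}B_{\pm j}^*B_{\pm j})^{1/2}$ for $1\le k<M$. Then

$$
\|\xi\|^2=\|B_0\xi\|^2+\|A_1\xi\|^2+\|A_{-1}\xi\|^2,\qquad\|A_{\pm k}\xi\|^2=\|B_{\pm k}\xi\|^2+\|A_{\pm(k+1)}\xi\|^2 .\tag{7}
$$

Recall that two linear maps into a finite-dimensional Hilbert space differ by a unitary if they give the same norm to every vector.

We use Lemma 7 with parameter $\Lambda'=\Lambda^{10}$. Let $d_0$ be the least integer separation that it permits, and put $d_1=\lceil R/\Lambda'\rceil$. All sites below lie in $[-a,b]$. Since $hR\le3\pi/4$, sites at mutual distance at least $d$, with $d\le d_1$, are $d$-separated.

The control consists of rounds $k=0,\dots,M-1$, each of duration $\tau/M$. The ideal state at the start of round $0$ is $\xi$. At the start of round $k\ge1$ it is

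$$
\sum_{|j|<k}e_{n_j}B_j\xi+e_{n_k}A_k\xi+e_{n_{-k}}A_{-k}\xi .
$$

By (7), Lemma 6 with parameter $2d_0$ changes it, in time $1/\Lambda'$, into

$$
\sum_{|j|\le k}e_{n_j}B_j\xi+e_{n_k+d_0}A_{k+1}\xi+e_{n_{-k}-d_0}A_{-k-1}\xi .
$$

Next we increase the offset of the two outer packets from $d_0$ to $d_1$, keeping the other sites fixed. This takes at most $2\Lambda$ applications of Lemma 7, each of duration $2/\Lambda'$ and each at most doubling the offset. A last application, with $d=d_1$, moves the outer packets to $n_{\pm(k+1)}$. Its transport stage lasts at least $(1-\Lambda^{-6})\tau/M$.

There are $O(\Lambda^2)$ operations, each with error $O(\Lambda/\Lambda')$ on the ideal states. In one round,

$$
\int|u|^2\le(1+2\Lambda^{-6})\frac{a^2+b^2}{M\tau}+C\Lambda'd_1^2+(2d_0)^C,\qquad \int|u|\,d\mu_h\le\frac{2R}M+Cd_1+(2d_0)^C .
$$

Since $\Lambda'd_1^2\le4R^2\Lambda^{-10}$, summation over the rounds proves the claim when $R$ exceeds a large enough power of $\Lambda$. ∎

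## 6. Parallel splitting and the transfer problem

The number of packets will now be much larger than their spacing, so we need error estimates independent of that number.

**Lemma 9.** *Let $\tau,D\ge1$, and let $u(t)=\tau^{-1}\sum_lv_l(t/\tau)e^{ilt}$ be a sum over $m$ distinct integers $l$, with $v_l\in C_c^\infty(0,1)$ and $\|v_l\|_{C^2}\le A$. Then $J(u)\le CA^2m$. If all $|l|\ge D$, the primitive $\zeta$ of $u$ satisfies*

$$
|\zeta(\tau)|+\|\zeta\|_{L^1(0,\tau)}+\|\zeta\|_{L^2(0,\tau)}\le CAD^{-1/2}.
$$

*Proof.* Two integrations by parts bound the Gram matrix of the functions $v_l(t/\tau)e^{ilt}$ entrywise by $CA^2\tau(1+|l-l'|)^{-2}$. Its operator norm is therefore at most $CA^2\tau$, which gives the bound on $J$. Two more integrations by parts give

$$
\zeta(t)=\frac1\tau\sum_l\frac{v_l(t/\tau)e^{ilt}}{il}+O\Big(\frac A{\tau^2D}\Big).
$$

Hence $|\zeta(\tau)|\le CA/D$ and $\|\zeta\|_{L^2}^2\le CA^2/(\tau D)$. The $L^1$ bound follows by the Cauchy–Schwarz inequality. ∎

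**Lemma 10.** *The following operations can be performed. Errors are measured in operator norm.*

*(i) Let $S\ge\Lambda^C$ be an integer, and let $Q_j$ be unitaries of $\mathcal H_\Lambda$, for $m$ integer values of $j$. The map $\sum e_{jS}\psi_j\mapsto\sum e_{jS}Q_j\psi_j$ is realized within $C\Lambda^{-1/3}$, in time $1/\Lambda$, with $J\le\Lambda^Cm$.*

*(ii) Let $S$ be even, with $\Lambda^C\le S\le e^\Lambda$. The isometry*

$$
e_{jS+q}\mapsto e_{jS+q},\qquad e_{jS+r+q}\mapsto e_{jS+S/2+q}\qquad(j\in\mathbb Z,\ 0\le q<r)
$$

*is realized within $C\Lambda^{-1/3}$, in time at most $2/\Lambda$, by kicks $z_k$, each followed by free evolution for a time $\pi/S$. They satisfy $|z_k|\le\Lambda^C$ and $\sum|z_k|\le3S$.*

*(iii) Let $|z_n|\le\pi$, with $m$ nonzero terms, and define $Xe_n=\frac12(\bar z_ne_{n+1}+z_{n-1}e_{n-1})$. For $\tau\in2\pi\mathbb N$, the operator $e^{-iX}$ is realized in time $\tau$ with $J\le Cm$. The error tends to zero as $\tau\to\infty$, uniformly in $m$ and $(z_n)$.*

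*Proof.* (i) Take $u=\sum u_le^{2ilSt}$ as in Lemma 6. In the frame of $jS$, Lemma 9 applies to the terms with $l\ne j$, with $\tau=1$ and $D=2S$. Their primitive is constant after time $1/\Lambda$. By Lemma 3(i) and (ii), the error $f_j$ on $e_{jS}\psi_j$ satisfies $\|f_j\|\le2\|\psi_j\|/\Lambda$ and $\|(P-jS)f_j\|\le S\|\psi_j\|$. Now use Lemma 3(iii).

(ii) Apply Proposition 8 to the case $j=0$, with $2r$ in place of $r$ and with

$$
M=1,\qquad b=S/2,\qquad a=\lfloor S/4\rfloor,\qquad h=\pi/S,\qquad \tau\in h\mathbb Z\cap[1/\Lambda,2/\Lambda].
$$

The error $f$ on a unit vector satisfies $\|f\|\le1/\Lambda$, and $\|Pf\|\le4S$ by Lemma 3(i). Since $S$ is even, $e^{-i\pi P^2/S}$ commutes with multiplication by $e_S$. So do the kicks. The errors at site $j$ therefore have the form $e_{jS}f$, and Lemma 3(iii) applies.

(iii) Fix a real $\varphi\in C_c^\infty(0,1)$ of integral one, and take $u=\tau^{-1}\varphi(t/\tau)\sum z_ne^{i(2n+1)t}$. Put $f_n=(U(u)-e^{-iX})e_n$. By Lemma 3(iii) with $S=1$, it suffices to show that $\|(P-n)f_n\|\le C$ and $\|f_n\|\to0$, uniformly. Passing to the frame of $n$, we may assume $n=0$.

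Lemma 9 with $D=1$ and Lemma 3(ii) give $\|\psi(t)\|_{H^1}\le C+|\zeta(t)|$ for the solution starting at $e_0$. Together with $\|[P,X]\|\le\pi$, this bounds $\|Pf_0\|$.

Let $u^D$ and $X^D$ retain only the terms with $|2n+1|<D$. The same $H^1$ estimate holds for $u^D$, with its own primitive. Lemmas 9 and 3(ii) then give $\|(U(u)-U(u^D))e_0\|\le CD^{-1/2}$. Duhamel's formula and the bound on $[P,X]$ give $\|(e^{-iX}-e^{-iX^D})e_0\|\le C/D$.

In the interaction picture, the Hamiltonian of $u^D$ is $\tau^{-1}\varphi(t/\tau)X^D+\Delta(t)$. The matrix $\Delta$ is tridiagonal. Each entry is a sum of $O(D)$ bounded multiples of $\tau^{-1}\varphi(t/\tau)e^{2ilt}$ with $l\ne0$. Thus $\Delta$ and its primitive have norm $O(D/\tau)$. Integration by parts in Duhamel's formula, together with $e^{-i\tau P^2}=1$, yields $\|U(u^D)-e^{-iX^D}\|\le CD^2/\tau$. Take $D=\tau^{1/3}$. ∎

Kicks have infinite energy. The next lemma replaces them by pulses.

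**Lemma 11.** *Let $N\ge1$, $s\in\mathbb N$ and $\ell\le1/N$. Consider kicks $z_k$ with $\sum|z_k|\le3N$, each followed by free evolution for a time at least $\ell$. On the same interval there is a control with $J\le C_s\ell^{-1}\sum|z_k|^2$ whose propagator differs from that of the kicks, on $\mathcal H_{3N}$, by at most*

$$
C_s\Big(\ell\sum|z_k|^2+(\ell N)^s\sum|z_k|\Big).
$$

*Proof.* Let $\varphi$ be a real polynomial on $[0,1]$ with integral one and vanishing moments of orders $1,\dots,s-1$. Replace a kick $z$ at time zero by $z\ell^{-1}\varphi(t/\ell)$ on $[0,\ell]$. In the interaction picture the Hamiltonian is

$$
A(t)=\frac{\varphi(t/\ell)}{2\ell}\big(\bar zE(t)+zE(t)^*\big),\qquad E(t)=e^{i\theta}e^{it(2P+1)} .
$$

The unitaries $E(t)$ satisfy $E(t)E(t')=e^{2i(t-t')}E(t')E(t)$. Hence $\Omega(t)=\int_0^tA$ satisfies $\|[\Omega(t),A(t)]\|\le C_s|z|^2$. The residual of $e^{-i\Omega(t)}$ has norm at most $\frac12\|[\Omega(t),A(t)]\|$. So the propagator of $A$ is within $C_s\ell|z|^2$ of $e^{-i\Omega(\ell)}$.

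The moment conditions give $\|(\Omega(\ell)-V_z)\phi\|\le C_s|z|\ell^s\|(1+|P|)^s\phi\|$. Along the kicked evolution of a unit vector of $\mathcal H_{3N}$, fractions of kicks included, Lemma 3(i) with $B=N$ bounds the last norm by $C_sN^s$. Duhamel's formula and (6) conclude the proof. ∎

**Proposition 12.** *For $r\ge1$ and $\varepsilon\in(0,1)$ there is $L_0(r,\varepsilon)$ with the following property. Fix an integer $L\ge L_0$, a time $T>\varepsilon$ and orthonormal vectors $\psi_0,\dots,\psi_{r-1}$. For all large real $N$, and all orthonormal $\Psi_0,\dots,\Psi_{r-1}$ with momenta in $L\mathbb Z\cap[-N,N]$, there is $u\in L^2(0,T)$ such that*

$$
\|U(u)\psi_q-\Psi_q\|\le\varepsilon\quad(0\le q<r),\qquad J(u)\le\frac{N^2}{T-\varepsilon}.
$$

*Proof.* Fix $\kappa>0$ with $4(C+1)\kappa<1$, where $C$ bounds the exponents in Proposition 8 and Lemma 10. Consider the spacings $S=L,2L,4L,\dots,S_*$, where $N^{1-\kappa}/2<S_*\le N^{1-\kappa}$.

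Write the isometry $e_q\mapsto\Psi_q$ as $Q_L\xi=\sum_{n\in L\mathbb Z}e_nA_{L,n}\xi$, with operators $A_{L,n}$ on $\mathcal K$. For $S>L$ and $n\in S\mathbb Z$ define recursively

$$
A_{S,n}=\big(A_{S/2,n}^*A_{S/2,n}+A_{S/2,n+S/2}^*A_{S/2,n+S/2}\big)^{1/2},\qquad Q_S\xi=\sum_{n\in S\mathbb Z}e_nA_{S,n}\xi .
$$

Each $Q_S$ is an isometry if $L\ge r$.

We pass from $Q_S$ to $Q_{S/2}$ using Lemma 10 with $\Lambda=S^{\kappa^2}$. Its hypotheses hold if $L_0$ is large. Part (i) performs

$$
A_{S,n}\xi\mapsto A_{S/2,n}\xi+e_rA_{S/2,n+S/2}\xi
$$

at all the $O(N/S)$ occupied sites. Part (ii) then moves the second summand to $n+S/2$. One step takes time at most $3S^{-\kappa^2}$ and has error at most $CS^{-\kappa^2/3}$. Choose $L_0$ so that the sums of both quantities over all spacings are at most $\varepsilon/4$.

The total energy used in part (i) is $O(N)$. The kicks of all the steps together satisfy

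$$
\sum|z_k|\le6N^{1-\kappa},\qquad\sum|z_k|^2\le6N^{1-\kappa+C\kappa^2}.
$$

Apply Lemma 11 at each step to the ideal input states, with $\ell=N^{-1-\kappa^2}$ and $s>\kappa^{-2}$. The additional error is $o(1)$, and the energy is $O(N^{2-\kappa+(C+1)\kappa^2})=o(N^2)$.

It remains to produce $Q_{S_*}$. Approximate the $\psi_q$ by orthonormal trigonometric polynomials. Proposition 5 then brings them within $\varepsilon/4$ of the $e_q$ in time $\varepsilon/4$, with energy independent of $N$. A time $\tau\ge T-\varepsilon/2$ is left for Proposition 8, which we apply with

$$
h=0,\qquad\Lambda=N^{2\kappa},\qquad M=\lceil N/S_*\rceil,\qquad a=b=MS_*=(1+o(1))N .
$$

It realizes $Q_{S_*}$ with error $o(1)$ and energy at most $(1+o(1))N^2/\tau$. All estimates are uniform in the targets. ∎

**Theorem 13 (Minimal energy of transfer).** *In Statement 2, fix $\psi_0$ and $\varepsilon\in(0,1/2]$.*

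*(i) For every $T>0$, $\ \lim_{N\to\infty}N^{-2}\mathcal E(e_N)=1/(2T)$.*

*(ii) Let $\mathcal W_N$ be the supremum of $\mathcal E(\Psi)$ over the unit vectors of $\mathcal H_N$. There is $T_0$, depending only on $\varepsilon$, such that for $T>T_0$*

$$
\frac1T\le\liminf_{N\to\infty}\frac{\mathcal W_N}{N^2}\le\limsup_{N\to\infty}\frac{\mathcal W_N}{N^2}\le\frac1{T-T_0}.
$$

*The lower bound holds for every $T>0$.*

*Proof.* By Proposition 4, controls of energy $O(N^2)$ that reach $e_N$ within $\varepsilon$ have $X_+\ge(1-o(1))N$. For the target $(e_N+e_{-N})/\sqrt2$, both $X_+$ and $X_-$ satisfy this inequality. The lower bounds follow from (3).

For the upper bound in (i), first bring $\psi_0$ within $\varepsilon/2$ of $e_0$ in an arbitrarily short fixed time. Then use Proposition 8 with $r=M=1$, $h=0$, $b=N$, $a=\lceil N^{1-\kappa}\rceil$ and $\Lambda=N^{2\kappa}$, for a small fixed $\kappa>0$.

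For (ii), fix $L\ge L_0(1,\varepsilon/2)$. Choose $\tau$ so that the error in Lemma 10(iii) is at most $\varepsilon/(2L)$, and put $T_0=L\tau+1$. Split the coefficients of $\Psi$ into blocks $[jL,jL+L)$. In each block, $L-1$ rotations of adjacent pairs move all the mass to the first entry. These can be applied to all blocks at once.

Thus $\Psi$ is obtained from a unit vector with momenta in $L\mathbb Z\cap[-N-L,N+L]$ by $L-1$ operators of the kind in Lemma 10(iii). Together they cost $O(N)$. Proposition 12 produces that vector within $\varepsilon/2$ in the time $T-(L-1)\tau$, with the required energy. ∎

## 7. Optimal orientation of the molecule

For $c>0$, let $\lambda_0(c)>\lambda_1(c)>\dots$ be the eigenvalues of the operator on $L^2(-1,1)$ with kernel

$$
\frac{\sin c(x-y)}{\pi(x-y)} .\tag{8}
$$

We use the following classical facts; see [14]. Each $\lambda_q$ is continuous and strictly increasing in $c$, with limits $0$ at zero and $1$ at infinity. There are orthonormal functions $f_q\in L^2(-c,c)$, smooth up to the endpoints, whose transforms $\check f_q(x)=(2\pi)^{-1/2}\int_{-c}^cf_q(\xi)e^{i\xi x}d\xi$ satisfy $\int_{-1}^1|\check f_q|^2=\lambda_q(c)$.

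**Theorem 14 (Minimal energy of orientation).** *In Statement 1, fix $T>0$, $\beta\in(0,1)$, $\theta_*$ and a density matrix $\varrho$ with eigenvalues $w_0\ge w_1\ge\dots$. Let $c$ be the unique solution of $\sum_qw_q\lambda_q(c)=\beta$. Then*

$$
\lim_{\delta\to0}\delta^2\mathcal E_\delta=\frac{c^2}T .
$$

*Moreover, every family of admissible controls $u^\delta$ with $\delta^2J(u^\delta)\to c^2/T$ satisfies $\delta|u^\delta_\pm|\to c/T$ in $L^2(0,T)$, for both signs.*

*Proof.* By rotation we may assume $\theta_*=0$. Let $\psi_q$ be orthonormal eigenvectors of $\varrho$ corresponding to the $w_q$. Write $\mathbf 1_\delta$ for the indicator function of $[-\delta,\delta]$.

*Lower bound.* We claim that admissible controls with $J=O(\delta^{-2})$ satisfy

$$
\liminf_{\delta\to0}\delta(X_++X_-)\ge2c .\tag{9}
$$

Suppose otherwise, and apply Proposition 4 with $N=1/\delta$ and a small $\eta$. Along a sequence $\delta\to0$, we obtain $c'<c$ and projections $\Pi$ onto $n=\lfloor2c'/\delta\rfloor$ consecutive momenta, with $\|(1-\Pi)U(u)\psi_q\|\to0$ for every $q$. Dominated convergence and von Neumann's trace inequality give

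$$
\beta\le\operatorname{Tr}\big(U(u)\varrho\,U(u)^*\,\Pi\mathbf 1_\delta\Pi\big)+o(1)\le\sum_qw_q\lambda_q^\delta+o(1),
$$

where $\lambda_q^\delta$ are the eigenvalues of $\Pi\mathbf 1_\delta\Pi$ in decreasing order.

These are also the eigenvalues of $\mathbf 1_\delta\Pi\mathbf 1_\delta$. After the scaling $\theta=\delta x$ and conjugation by a phase, the latter operator has kernel

$$
\frac\delta{2\pi}\,\frac{\sin(n\delta(x-y)/2)}{\sin(\delta(x-y)/2)}
$$

on $[-1,1]^2$. This converges uniformly to (8) with parameter $c'$. Hence $\beta\le\sum w_q\lambda_q(c')<\beta$, a contradiction. This proves (9), and (3) yields $\liminf\delta^2\mathcal E_\delta\ge c^2/T$.

*Upper bound.* Fix $c'>c$. Choose $r$, and then a small $\varepsilon\in(0,T/2)$, so that

$$
\sum_{q<r}w_q\lambda_q(c')>\beta+5\varepsilon .
$$

Let $L\ge L_0(r,\varepsilon)$ be an odd prime with $2\pi/L<\varepsilon$. Put $N=c'/\delta$. With the functions $f_q$ for the parameter $c'$, define

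$$
\Psi_q=(L\delta)^{1/2}\sum_{n\in L\mathbb Z,\ |n|\le N}f_q(n\delta)\,e_n .
$$

By convergence of Riemann sums, these vectors lie within $o(1)$ of an orthonormal family with momenta in the same set. Proposition 12 steers each $\psi_q$, $q<r$, to within $\varepsilon+o(1)$ of $\Psi_q$ in time $T-2\pi/L$, with energy at most $N^2/(T-2\varepsilon)$.

We have $\|(e_L-1)\Psi_q\|\to0$. Thus $\Psi_q$ concentrates at the $L$ points $\theta_j=2\pi j/L$. We shall merge these peaks. Put

$$
D=L^{-1/2}\sum_{n=0}^{L-1}e_n,\qquad G=e^{2\pi iP^2/L}D .
$$

The values $G(\theta_j)=L^{-1/2}\sum_ne^{2\pi i(n^2+nj)/L}$ are normalized Gauss sums, so they have modulus one.

Consider the homomorphism

$$
\mathbb C\times\mathbb R\to\mathbb T^L,\qquad(z,\gamma)\mapsto\big(V_z(\theta_j)+\gamma\big)_{0\le j<L}.
$$

A character $(m_j)\in\mathbb Z^L$ that is trivial on its image satisfies $\sum m_je^{i\theta_j}=0$ and $\sum m_j=0$. Since $L$ is prime, the first relation forces all $m_j$ to be equal. The second then forces them to vanish. By Kronecker's theorem the image is dense. We can therefore choose $z$ and $\gamma$, independent of $\delta$, with $|e^{-iV_z}-e^{i\gamma}G|<\varepsilon$ near every $\theta_j$. It follows that

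$$
\|e^{-iV_z}\Psi_q-e^{i\gamma}G\Psi_q\|\le\varepsilon+o(1).
$$

Apply the kick $z$ and then let the molecule evolve freely for the remaining time $2\pi/L$. The operator $e^{-2\pi iP^2/L}$ commutes with multiplication by $e_L$, and hence with multiplication by $\Psi_q$. So it maps $G\Psi_q$ to $D\Psi_q$. By Lemma 11 with $s=1$ and $\ell=N^{-3/2}$, the kick can be replaced by a pulse with error $o(1)$ and energy $O(N^{3/2})$.

The final states are thus within $2\varepsilon+o(1)$ of $e^{i\gamma}D\Psi_q$. Since $D(0)=\sqrt L$, Riemann sums give

$$
(\delta/2\pi)^{1/2}(D\Psi_q)(\delta x)\to\check f_q(x)\quad\text{uniformly on }[-1,1].
$$

Hence $\|\mathbf 1_\delta D\Psi_q\|^2\to\lambda_q(c')$. The final probability is at least $\sum_{q<r}w_q\lambda_q(c')-4\varepsilon-o(1)$, which exceeds $\beta$ for small $\delta$. We conclude that $\limsup\delta^2\mathcal E_\delta\le c'^2/(T-2\varepsilon)$. Let $\varepsilon\to0$ and then $c'\to c$.

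*Asymptotically optimal controls.* Expanding the squares gives

$$
\sum_\pm\int_0^T\Big(\delta|u^\delta_\pm|-\frac cT\Big)^2dt\le2\delta^2J(u^\delta)-\frac{2c}T\,\delta(X_++X_-)+\frac{2c^2}T .
$$

By (9), the upper limit of the right-hand side is at most zero. ∎

**Remark 15.** The limit depends on the initial state only through its eigenvalues. All pure states have the same leading cost, determined by $\lambda_0(c)=\beta$. Every state that is not pure, in particular a thermal state at positive temperature, has a strictly larger leading cost.

## 8. Future work

Theorem 13(ii) does not determine the constant for a fixed time. For $T\le T_0$ we only know that $\mathcal W_N$ lies between a multiple of $N^2$ and the power of $N$ given by Proposition 5. It would be interesting to decide whether $\mathcal W_N\sim N^2/T$ for every $T>0$.

Our controls fix the probability $\beta$ before $\delta$ tends to zero, and they use short pulses of large amplitude. Two natural variants are therefore not covered. One is the requirement that the mean of $\cos\theta$ tend to one, which is sensitive to very small tails. The other is the time-optimal orientation problem with bounded fields.

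## References

[1] T. Ahmad, *Schur–Horn bound on field-free molecular orientation at finite temperature*, arXiv:2606.21164.

[2] C. Arenz, D. I. Bondar, D. Burgarth, C. Cormick, H. Rabitz, *Amplification of quadratic Hamiltonians*, Quantum 4 (2020), 271.

[3] I. Sh. Averbukh, R. Arvieu, *Angular focusing, squeezing, and rainbow formation in a strongly driven quantum rotor*, Phys. Rev. Lett. 87 (2001), 163601.

[4] M. Barbero-Liñán, M. C. Muñoz-Lecanda, *$k$-symplectic Pontryagin's Maximum Principle for some families of PDEs*, arXiv:1210.6762.

[5] K. Beauchard, E. Pozzoli, *Small-time approximate controllability of bilinear Schrödinger equations and diffeomorphisms*, arXiv:2410.02383.

[6] K. Beauchard, E. Pozzoli, *Examples of small-time controllable Schrödinger equations*, arXiv:2407.05698.

[7] U. Boscain, M. Caponigro, T. Chambrion, M. Sigalotti, *A weak spectral condition for the controllability of the bilinear Schrödinger equation with application to the control of a rotating planar molecule*, Comm. Math. Phys. 311 (2012), 423–455.

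[8] N. Boussaïd, M. Caponigro, T. Chambrion, *Which notion of energy for bilinear quantum systems?*, arXiv:1302.0815.

[9] T. Chambrion, *Flux-based time bounds for harmonically degenerate quantum systems*, arXiv:2610.26205.

[10] A. Duca, V. Nersesyan, *Bilinear control and growth of Sobolev norms for the nonlinear Schrödinger equation*, J. Eur. Math. Soc. 27 (2025).

[11] H. Imai, M. Hayashi, *Fourier analytic approach to phase estimation in quantum systems*, New J. Phys. 11 (2009), 043034.

[12] J. Karczmarek, J. Wright, P. Corkum, M. Ivanov, *Optical centrifuge for molecules*, Phys. Rev. Lett. 82 (1999), 3420–3423.

[13] V. Nersesyan, *Small-time global exact controllability of nonlinear Schrödinger equations on the circle with bilinear controls*, arXiv:2611.29575.

[14] D. Slepian, H. O. Pollak, *Prolate spheroidal wave functions, Fourier analysis and uncertainty I*, Bell System Tech. J. 40 (1961), 43–63.

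[15] D. Sugny, A. Keller, O. Atabek, D. Daems, C. M. Dion, S. Guérin, H. R. Jauslin, *Control of mixed-state quantum systems by a train of short pulses*, arXiv:quant-ph/0510114.
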